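# Fourier bandwidth sets the worst-case quantum advantage in testing single mode bosonic channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squeezed light can identify a random displacement channel with exponentially fewer samples than classical light, because it resolves higher Fourier frequencies. Does bandwidth play the same role for other channels? We answer this for yes/no questions about an arbitrary channel with a single-mode input. Our light sources may be mixed, non-Gaussian or entangled with an idler. They must obey a photon-number tail bound, and they may be attenuated, rotated and displaced. We prove that any such source can estimate the acceptance probability of any adaptive protocol that makes $Q$ channel uses with at most $n$ photons each. The simulation uses independent probes and one collective measurement. Its cost is controlled by a bandwidth profile $B(k)$ of the source and does not depend on the output dimension. A converse holds already for three-peak displacement tests on both quadratures, which are therefore complete, up to squaring $Q$ and polynomial factors. For $Q$ above a fixed polynomial and below $e^{o(n)}$, the worst-case cost is $e^{o(n)}\sup_{k\le2\sqrt n}1/B(k)$. For coherent and squeezed light we also find the exact exponent for all larger $Q$. Finally, coherent light suffers at most a polynomial disadvantage on unitary channels, whereas two Kraus operators already allow an exponential one.

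## I. INTRODUCTION

The number of experiments needed to learn about an optical device depends on the light used to probe it. For random displacement channels on many modes, entangled probes reduce this number exponentially [1,2]. Exponential reductions also occur in a single mode, using squeezing [3,4] or one control qubit [5]. Baiju *et al.* [4] traced their separation to a simple mechanism: the characteristic function of the probe filters out high frequencies, and squeezing widens the filter. They proposed accessible Fourier bandwidth as a resource for quantum learning.

For displacements the picture is now quite detailed. Kannan *et al.* [5] characterize the cost of learning a property of a classical signal within a given family of experiments. Polloreno and Smith [6] determine the optimal cost of one Fourier component under energy constraints. However, displacement channels act diagonally on characteristic functions, so some role for bandwidth is built into these problems. Photon counters, nonlinear media and noisy memories have no such structure. A protocol that probes them may also entangle different uses, or feed one output into the next input. This raises a general question: can such protocols achieve exponential advantages that bandwidth does not explain?

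Earlier methods for general channels do not settle this. Coherent-state process tomography expands each input in a regularized $P$ function [7,8], and stability bounds are known for low-energy coherent probes [9]. Applied to each of the $Q$ uses in a protocol, however, quasiprobability sampling costs exponentially in $Q$ [10]. Reconstructing the channel first has a cost that grows with the output dimension. Port-based teleportation removes adaptivity at polynomial cost, but needs maximally entangled probes [11].

Here we show that, in the worst case over tasks, bandwidth accounts for the whole exponential advantage. We simulate any protocol with bounded photon number using any source with suitable tails, at a cost read off from the bandwidth of that source. We then show that three-peak tests nearly saturate this cost. Thus a source that performs well on this one family of tests performs well on every yes/no question about every single-mode channel.

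## II. SINGLE MODE LEARNING WITH A GIVEN SOURCE

### A. Channels, Sources and Tasks

We write $D(\beta)=e^{\beta a^\dagger-\bar\beta a}$, $\hat x=a+a^\dagger$ and $\hat n=a^\dagger a$. The unknown channel $\Lambda$ maps one bosonic mode to an arbitrary output system. A *task* consists of two disjoint sets of channels. A protocol solves it if it accepts with probability at least $2/3$ on one set and at most $1/3$ on the other.

*Unrestricted protocols:* For integers $n,Q\ge1$, an $(n,Q)$*-protocol* is any quantum circuit that uses $\Lambda$ at most $Q$ times, each time on an input in $\mathcal H_n=\mathrm{span}\{|0\rangle,\dots,|n\rangle\}$. It may use any ancillas, memory and intermediate operations.

*Sources:* Start from a nonempty set of states of a signal mode and an idler. The idler may be absent. We require that, for some $E\ge1$, all these states satisfy

$$\mathrm{Tr}\big[\rho\,e^{\sqrt{\hat n}/E}\big]\le2,\tag{1}$$

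where $\hat n$ refers to the signal. The *source* $\mathcal S$ consists of all states obtained from them by attenuating, phase shifting and displacing the signal. The displacement is unlimited. Every Gaussian, Fock or cat state satisfies Eq. (1) for some $E$. Squeezed vacuum with quadrature variance $v\le1$ has $E=O(v^{-1/2})$.

An $\mathcal S$*-protocol* sends the signal of a fresh state from $\mathcal S$ into each use. It may choose that state from its classical record. It may store all outputs and idlers and process them arbitrarily. The source generated by the vacuum describes classical light.

*Worst-case cost:* Let $N_{\mathcal S}(n,Q)$ be the least number of uses with which $\mathcal S$-protocols can solve every task that some $(n,Q)$-protocol solves. It measures the largest possible quantum advantage over $\mathcal S$.

*Three-peak tests:* These tasks [1,4] ask us to distinguish two channels $\Lambda_i(\rho)=\int p_i(\alpha)D(\alpha)\rho D(\alpha)^\dagger d^2\alpha$, with

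$$p_0(\alpha)=\frac{e^{-|\alpha|^2/\Sigma^2}}{\pi\Sigma^2},\qquad p_1(\alpha)=p_0(\alpha)\,[1+t\sin\phi(\beta,\alpha)].\tag{2}$$

Here $\phi(\beta,\alpha)=2\,\mathrm{Im}(\beta\bar\alpha)$, $\beta\neq0$, $\Sigma>0$ and $0<t\le1$. Both quadratures are displaced, as in Ref. [1]. We write $N^{\rm 3p}_{\mathcal S}(n,Q)$ for the worst-case cost when only these tasks are allowed. Clearly $N^{\rm 3p}_{\mathcal S}\le N_{\mathcal S}$.

### B. The Bandwidth Profile

For $|\beta|=k$, define

$$B(k)=\sup\Big\{\big|\mathrm{Tr}[\rho\,(D(\beta)\otimes A)]\big|^2:\ \rho\in\mathcal S,\ \mathrm{Tr}[\rho A^2]\le1\Big\},\tag{3}$$

where $A$ is a bounded Hermitian operator on the idler. Without an idler, $B$ is the largest squared modulus of a probe's characteristic function. For squeezed vacuum, $B(k)=e^{-vk^2}$, which is the filter of Ref. [4] at $k=2\beta_0$.

Attenuation with transmissivity $\eta$ maps the observable $D(\beta)$ to $e^{-(1-\eta)|\beta|^2/2}D(\sqrt\eta\beta)$. Together with Cauchy–Schwarz and $B(0)=1$, this gives

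$$e^{-k^2}\le B(k)\le1,\qquad B(k')\le e^{k^2-k'^2}B(k)\quad(k'\le k).\tag{4}$$

The profile describes the frequencies that a source supplies. An $n$-photon protocol uses frequencies up to $2\sqrt n$, with a tail beyond that of size roughly $e^{-I_n(k)}$, where

$$I_n(k)=\int_{2\sqrt n}^{k}\sqrt{s^2-4n}\,ds\quad(k>2\sqrt n),\qquad I_n(k)=0\quad(k\le 2\sqrt n).\tag{5}$$

Our bounds compare the two through

$$\Phi(n,q)=\sup_{k\ge0:\ I_n(k)\le\ln q}\ \frac{q^2\,e^{-2I_n(k)}}{B(k)},\tag{6}$$

with $\Phi=0$ for $q<1$. Throughout, $L=2+n+E+\ln Q$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## III. RESULTS

All proofs are given in the Supplementary Material (SM).

### Result 1: Universal Simulation

**Theorem 1.** *Fix a source $\mathcal S$, an $(n,Q)$-protocol and $0<\epsilon<1$. Put $L_\epsilon=L+\ln(1/\epsilon)$. There is a nonadaptive $\mathcal S$-protocol with at most $\Phi(n,L_\epsilon^CQ/\epsilon)$ uses that, for every channel $\Lambda$, estimates the acceptance probability of the given protocol to within $\epsilon$, with probability at least $2/3$. In particular,*

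$$N_{\mathcal S}(n,Q)\le\Phi(n,L^CQ).\tag{7}$$

The proof has two steps. First, we approximate every operator on $\mathcal H_n$ by a signed mixture of probes, with total weight controlled by $B$. This is a quantitative relative of Werner's operator version of Wiener's approximation theorem [12]. The difficulty is that a probe's characteristic function may be exponentially small and have zeros nearby. We show that a nearly optimal probe has a nearly constant response on a patch of inverse-polynomial size.

Second, we avoid paying this weight once for each of the $Q$ uses. We store all outputs and measure a single observable, which averages over ways of assigning stored outputs to the uses of the protocol. This is a quantum U-statistic [13,14]. Its variance turns the usual exponential dependence on $Q$ into a quadratic one.

A bound $\bar n\ge1$ on the total mean number of photons sent can replace the cutoff, with $n=O(\bar n)$ (SM Sec. S4). Classical light therefore solves any task of such a protocol with $e^{O(\bar n)}Q^{O(1)}$ uses.

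### Result 2: Three-Peak Tests Are Complete

**Theorem 2.** *For every source,*

$$N^{\rm 3p}_{\mathcal S}(n,Q)\ge\Phi\big(n,\sqrt Q/L^C\big).\tag{8}$$

*Consequently,*

$$N^{\rm 3p}_{\mathcal S}(n,Q)\le N_{\mathcal S}(n,Q)\le N^{\rm 3p}_{\mathcal S}\big(n,\lceil L^CQ^2\rceil\big).\tag{9}$$

The $n$-photon protocol behind Eq. (8) needs only Fock states and homodyne detection. Suppose that any adaptive, entangled protocol with polynomially many uses has an exponential advantage over a fixed source, on any task. Equation (9) says that such an advantage then also appears in a three-peak test with this simple protocol.

**Corollary 1.** *For every source and all $Q\ge L^C$,*

$$\ln N_{\mathcal S}(n,Q)=\sup_{k\le2\sqrt n}\ln\frac1{B(k)}+O\big(\ln Q+\sqrt{n\ln Q}\big).\tag{10}$$

*The same formula holds for $N^{\rm 3p}_{\mathcal S}$.*

The error is $o(n)$ when $Q=e^{o(n)}$. In that regime the entanglement, purity and non-Gaussianity of a source affect the worst-case exponent only through $B$.

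### Result 3: The Largest Advantage over Coherent and Squeezed Light

For many sources Theorem 1 is also sharp in its dependence on $Q$.

**Theorem 3.** *Let $\mathcal S$ have no idler, and suppose that $\langle m|\rho|m\rangle\le1-\kappa$ for some $\kappa>0$, all $\rho\in\mathcal S$ and all odd $m$. Then*

$$\kappa\,\Phi(n,Q/L^C)\le N_{\mathcal S}(n,Q)\le\Phi(n,L^CQ).\tag{11}$$

States with a nonnegative Wigner function have nonnegative mean parity, so for them we may take $\kappa=1/2$.

**Corollary 2.** *Let $\mathcal S$ be generated by squeezed vacuum of variance $v\in(0,1]$, where $v=1$ is classical light. Let $k_Q\ge2\sqrt n$ solve $I_n(k_Q)=\ln Q$. For $Q\ge L^C$, up to an additive error $O(\sqrt{L\ln L})$,*

$$\ln N_{\mathcal S}(n,Q)=\begin{cases}v\,k_Q^2,&(1-v^2)k_Q^2\le4n,\\[4pt]2\ln Q+2n\ln\dfrac{1+v}{1-v},&\text{otherwise.}\end{cases}\tag{12}$$

*For $v=1/(n+1)$ and every $Q$, the simulation of Theorem 1 needs only $(Q/\epsilon)^2\,\mathrm{poly}(n,\ln(Q/\epsilon))$ uses.*

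For fixed $v$ the main term is of order $L$, so Eq. (12) gives the exact exponent. Reference [4] showed that a logarithmically growing squeezing parameter removes the exponential cost of learning a displacement distribution. The last statement extends this to every $n$-photon protocol and every single-mode channel.

### Result 4: An Exponential Advantage Requires a Noisy Channel

**Theorem 4.** *(a) Suppose that $\Lambda$ is promised to be unitary or isometric. Then $O(n^{11}Q^2/\epsilon^2)$ nonadaptive uses with coherent probes estimate the acceptance probability of any $(n,Q)$-protocol to within $\epsilon$, with probability at least $2/3$.*

*(b) For every $n$ there are two channels, each with two Kraus operators, that an $(n,7)$-protocol distinguishes, but for which classical light needs at least $e^{n/2}/18$ uses.*

## IV. CONCLUSION & DISCUSSION

We have shown that one function of frequency controls how far a light source can fall behind arbitrary $n$-photon protocols in testing a single-mode channel. This turns the proposal of Ref. [4] into a theorem about all such channels. It also makes three-peak tests a complete benchmark for sources.

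The results have limits. They concern the worst task, and an individual task may be much easier. They count channel uses, and the collective measurement may be hard to implement. The simulation estimates probabilities and does not sample from a protocol's output distribution. For sources outside Theorem 3, the gap between $\sqrt Q$ and $Q$ in Eqs. (7) and (8) remains, and it can affect the exponent when $Q$ is exponential in $n$. We have not treated many input modes.

---

# Supplementary Material

## S1. NOTATION AND PRELIMINARY ESTIMATES

We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\diamond$ for the operator, trace, Hilbert–Schmidt and diamond norms. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The projector onto $\mathcal H_n$ is $P_n$, and $d=n+1$.

A trace-class operator $X$ is determined by $\chi_X(\beta)=\mathrm{Tr}[XD(\beta)]$. The Weyl relations give

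$$D(\alpha)^\dagger D(\beta)D(\alpha)=e^{i\phi(\beta,\alpha)}D(\beta),\qquad D(\gamma/2)D(\beta)D(\gamma/2)=D(\beta+\gamma).\tag{S1}$$

Attenuation and phase shifts preserve Eq. (1). Every state of $\mathcal S$ is therefore a displacement of a state of $\mathcal S$ that satisfies Eq. (1). We call the latter *undisplaced*. It obeys

$$\mathrm{Tr}[\rho\,\hat n^j]\le2\,(2j)!\,E^{2j}\le(2Ej)^{2j}\qquad(j\ge1).\tag{S2}$$

For $q\ge1$, let $k_q\ge2\sqrt n$ solve $I_n(k_q)=\ln q$. Equation (5) gives $0\le I_n'(k)\le k$, and for $k\ge2\sqrt n$ and $s,\Delta\ge0$,

$$I_n(k+s)\ge I_n(k)+s^2/2,\qquad k_{qe^\Delta}\le k_q+\sqrt{2\Delta}.\tag{S3}$$

In particular, $k_q\le2\sqrt n+\sqrt{2\ln q}$. We also have

$$2\Delta\le\ln\Phi(n,qe^\Delta)-\ln\Phi(n,q)\le4\Delta+2k_q\sqrt{2\Delta}.\tag{S4}$$

The lower bound is immediate. For the upper bound, use Eq. (4) to compare each $k\in[k_q,k_{qe^\Delta}]$ with $k_q$.

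The following lemma is proved in Appendix A.

**Lemma 1.** *Let $|\beta|=k$.*

*(a) For $j,l\le n$, the function $\langle j|D(\beta)|l\rangle$ and its derivatives of order at most two are bounded in modulus by $C(n+k)^Ce^{-I_n(k)}$.*

*(b) If $k\ge2$, there is an odd $m\le n$ for which the real number $\langle m|D(\beta)|m\rangle$ has modulus*

$$h\ge e^{-I_n(k)}/(e\,k^6).$$

## S2. INFORMATION THEORETIC LOWER BOUNDS

**Lemma 2.** *Let $\omega_i=(\Lambda_i\otimes\mathrm{id})(\rho)$. If $F(\omega_0,\omega_1)\ge1-\gamma$ for all $\rho\in\mathcal S$, then an $\mathcal S$-protocol needs at least $1/(18\gamma)$ uses to distinguish $\Lambda_0$ from $\Lambda_1$.*

*Proof.* We may assume $\gamma<1$. Conditioned on the classical record, each use appends $\omega_0$ or $\omega_1$ as a tensor factor. Fidelity is multiplicative under tensor products and additive over the blocks labelled by the record. Other operations cannot decrease it. After $N$ uses it is therefore at least $(1-\gamma)^N\ge1-N\gamma$. Success requires trace distance at least $1/3$, and hence fidelity at most $\sqrt{8/9}\le17/18$. ∎

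**Lemma 3.** *Fix $\mathcal S$, $\beta$ and $t$, and let $k=|\beta|$. For all sufficiently large $\Sigma$, the channels of Eq. (2) satisfy the hypothesis of Lemma 2 with $\gamma=2t^2B(k)$.*

*Proof.* Both channels commute with displacements, so we may take $\rho$ undisplaced.

*Reduction to one observable.* The fidelity is the infimum of $\sum_x\sqrt{r_0(x)r_1(x)}$ over finite measurements $\{M_x\}$, where $r_i(x)=\mathrm{Tr}[\omega_iM_x]$ [15]. Fix such a measurement. Since $0\le p_1\le2p_0$, we have $|r_1-r_0|\le r_0$. Summing over outcomes with $r_0(x)>0$, put

$$T=\sum_x\frac{(r_1(x)-r_0(x))^2}{r_0(x)},\qquad Z=\sum_x\frac{r_1(x)-r_0(x)}{r_0(x)}M_x.$$

Then $1-\sum_x\sqrt{r_0r_1}\le T/2$. Also $\|Z\|\le1$, $\mathrm{Tr}[(\omega_1-\omega_0)Z]=T$ and $\mathrm{Tr}[\omega_0Z^2]\le T$, the last by Kadison's inequality. Define

$$Y=\int p_0(\alpha)\,e^{-i\phi(\beta,\alpha)}D(\alpha)^\dagger ZD(\alpha)\,d^2\alpha.$$

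Equation (2) and convexity of the squared norm give

$$T\le t\,|\mathrm{Tr}[\rho Y]|,\qquad\|Y\sqrt\rho\|_2^2\le T,\qquad\|Y^\dagger\sqrt\rho\|_2^2\le T.\tag{S5}$$

*Approximate factorization.* Let $Y'=D(\beta)^\dagger Y$. Equation (S1) and a shift of the integration variable give, for every $\zeta\in\mathbb C$,

$$\|[Y',D(\zeta)]\|\le\|p_0(\cdot-\zeta)-p_0\|_{L^1}\le C|\zeta|/\Sigma.$$

Since $|j\rangle\langle0|=\pi^{-1}\int\langle0|D(-\zeta)|j\rangle D(\zeta)\,d^2\zeta$ has a rapidly decaying weight, $\|[Y',|j\rangle\langle0|]\|\le C_j/\Sigma$, where $C_j$ depends only on $j$.

Let $A=\langle0|Y'|0\rangle$, a contraction on the idler. Applying the commutator to $|0\rangle$ shows that $Y'|j\rangle$ is within $C_j/\Sigma$ of $|j\rangle\otimes A$. Hence $\|(Y'-\mathbb 1\otimes A)P_J\|\le C_J'/\Sigma$ for every $J\ge1$. The same argument applies to $Y'^\dagger$ and $A^\dagger$.

By Eq. (S2), both $\rho$ and $D(\beta)^\dagger\rho D(\beta)$ have mean photon number at most $(2E+k)^2$. Splitting at photon number $J$ gives

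$$\|(Y-D(\beta)\otimes A)\sqrt\rho\|_2\le\xi,\qquad\|(Y-D(\beta)\otimes A)^\dagger\sqrt\rho\|_2\le\xi,\tag{S6}$$

where $\xi=C_J'/\Sigma+2(2E+k)/\sqrt J$. This does not depend on $\rho$ or on the measurement.

*Conclusion.* Write $A=A_1+iA_2$ with $A_1,A_2$ Hermitian. By Eqs. (S5) and (S6),

$$\mathrm{Tr}[\rho(A_1^2+A_2^2)]=\tfrac12\mathrm{Tr}[\rho(A^\dagger A+AA^\dagger)]\le(\sqrt T+\xi)^2.$$

Applying Eq. (3) to $A_1$ and $A_2$ yields

$$T\le t\sqrt{2B(k)}\,(\sqrt T+\xi)+t\xi\le T/2+t^2B(k)+3\xi.$$

Thus $1-F\le t^2B(k)+3\xi$. Choose $J$, and then $\Sigma$, so large that $3\xi\le t^2B(k)$. ∎

In the next two proofs it suffices to consider $k\ge2$. Indeed, by Eq. (4), each term of Eq. (6) with $k<2$ is at most $e^4$ times the term at $k=2$. Every frequency used below satisfies $k\le k_Q\le4\sqrt L$, so powers of $k$ can be absorbed into $L^C$.

**Proof of Eq. (8).** Let $k\ge2$ satisfy $I_n(k)\le\ln(\sqrt Q/L^C)$, and take $m$ and $h$ from Lemma 1(b). For large $C$ we have $h\sqrt Q\ge11$. Set $t=11/(h\sqrt Q)$. Choose $\Sigma$ so large that Lemma 3 holds and $\int p_0\sin^2\phi\,d^2\alpha\ge1/3$.

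Send $|m\rangle$ into each use, and measure $(D(\beta)-D(\beta)^\dagger)/2i$ by homodyne detection. The outcome lies in $[-1,1]$. Its mean is zero under $\Lambda_0$. Under $\Lambda_1$ the mean has a known sign and modulus at least $th/3$. By Chebyshev's inequality, thresholding the average of $Q$ outcomes errs with probability at most $36/(Qt^2h^2)<1/3$.

So an $(n,Q)$-protocol solves this test. By Lemmas 2 and 3, an $\mathcal S$-protocol needs at least

$$\frac1{36t^2B(k)}\ge\frac{c\,Q\,e^{-2I_n(k)}}{k^{12}B(k)}$$

uses. Taking the supremum over $k$ proves Eq. (8). ∎

**Proof of the lower bound in Theorem 3.** Let $k\ge2$ satisfy $I_n(k)\le\ln(Q/L^C)$, and take $m$ and $h$ from Lemma 1(b). For large $C$ we have $t:=2/(Qh)\le1/2$. Let

$$W=\pm\frac1{2\pi}\int_0^{2\pi}D(ke^{i\theta})\,d\theta,$$

with the sign chosen so that $\langle m|W|m\rangle=h$. This is a Hermitian contraction, diagonal in the Fock basis. It satisfies $|\mathrm{Tr}[\rho W]|\le\sqrt{B(k)}$ for all $\rho\in\mathcal S$.

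Consider the two detectors whose only output is a click bit, with click operators

$$\Pi_0=\tfrac12(\mathbb 1-|m\rangle\langle m|),\qquad\Pi_1=\Pi_0+tW.$$

Both operators are diagonal with entries in $[0,1]$. On input $|m\rangle$ the click probabilities are $0$ and $2/Q$. Thus $Q$ uses distinguish the detectors with error at most $e^{-2}$.

For $\rho\in\mathcal S$, the click probabilities satisfy $r_0\in[\kappa/2,1/2]$ and $|r_1-r_0|\le t\sqrt{B(k)}$. Hence

$$1-F\le\frac{(r_1-r_0)^2}{2r_0(1-r_0)}\le\frac{2t^2B(k)}\kappa.$$

By Lemma 2, at least $\kappa Q^2h^2/(144B(k))$ uses are needed. Take the supremum over $k$. ∎

## S3. ACHIEVABLE SAMPLE COMPLEXITY

### Nearly optimal probes have a flat response

Fix a frequency cutoff $K\ge2\sqrt n$, and set

$$\ell=\frac1{100(E+K)},\qquad\delta=\frac{\ell}{480K^4}.$$

We call $(\rho,A)$ *admissible* if it is allowed in Eq. (3). We call a function *$M$-flat* on a disc if its derivatives of each order $j\in\{0,1,2\}$ are bounded there by $M\delta^{-j}$.

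**Lemma 4.** *For every $\beta_*$ with $k=|\beta_*|\le K$, there is an admissible pair whose response $f(\beta)=\mathrm{Tr}[\rho(D(\beta)\otimes A)]$ has the following property: $1/f$ is $C/\sqrt{B(k)}$-flat on the disc $|\beta-\beta_*|\le2\delta$.*

*Proof.* If $k\le1$, take a vacuum signal and $A=\mathbb 1$. Otherwise put $b=\sqrt{B(k)}$ and choose an admissible pair with $|f(\beta_*)|\ge b/2$. Displacements do not change $|f|$, so we may take $\rho$ undisplaced.

Let $e_1,e_2$ be the unit complex numbers at angles $\pm\pi/4$ to $\beta_*$. Write $\zeta=s_1e_1+s_2e_2$ and $g(s_1,s_2)=f(\beta_*+\zeta)$.

*A crude complex bound.* For real $s_1,s_2$,

$$g(s_1,s_2)=e^{-i\,\mathrm{Im}(\beta_*\bar\zeta)}\,\mathrm{Tr}\big[(A\sqrt\rho)^\dagger D(\beta_*)\,e^{ua^\dagger-wa}\sqrt\rho\big],$$

where $u=s_1e_1+s_2e_2$ and $w=s_1\bar e_1+s_2\bar e_2$. Now allow complex $s_i$ with $|s_i|\le\ell$, so that $|u|+|w|\le4\ell$. Expanding into words in $a$ and $a^\dagger$ and using Eq. (S2) gives, for $j\ge1$,

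$$\frac{\|(ua^\dagger-wa)^j\sqrt\rho\|_2}{j!}\le\frac{(4\ell)^j\sqrt{\mathrm{Tr}[\rho(\hat n+j)^j]}}{j!}\le\frac{(12E\ell j)^j}{j!}\le3^{-j}.$$

The exponent of the prefactor is linear in $s_1,s_2$, so the prefactor extends with modulus at most $e^{2K\ell}$. Since $\|A\sqrt\rho\|_2\le1$, the function $g$ extends holomorphically to this polydisc, with $|g|\le2$.

*A sharp real bound.* For $s_1,s_2\in[-\ell,0]$,

$$|\beta_*+\zeta|^2=k^2+\sqrt2\,k(s_1+s_2)+s_1^2+s_2^2\in[k^2-3k\ell,\ k^2].$$

Equations (3) and (4) therefore give $|g|\le2b$ on this square.

*Interpolation.* We use the two-constants theorem [16] for a slit disc. Suppose that a holomorphic function is bounded by $2$ on $|z|\le\ell$, and by $\mu\le2$ on $[-\ell,0]$. Then its modulus at $z$ is at most $\mu(2/\mu)^{\varpi(z)}$, where

$$\varpi(z)=\frac4\pi\,\mathrm{Re}\arctan\sqrt{z/\ell}$$

is the harmonic function equal to $0$ on the slit and $1$ on the circle.

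For $|z|\le\ell/K^4$ we have $\varpi(z)\le2/K^2$. If $\mu\ge2e^{-K^2/2}$, the modulus there is consequently at most $e\mu$. This conclusion is trivial when $\mu>2$.

By Eq. (4), $2b\ge2e^{-K^2/2}$. Apply the estimate in $s_1$ for each real $s_2\in[-\ell,0]$, and then in $s_2$. This gives $|g|\le2e^2b\le15b$ for $|s_i|\le\ell/K^4=480\delta$.

The Schwarz lemma now gives $|g(s)-g(0)|\le b/4$ for $|s_i|\le4\delta$. On that polydisc $1/g$ is holomorphic and bounded by $4/b$. Cauchy's estimates finish the proof. ∎

### Expanding inputs in probes

**Lemma 5.** *Let $X$ be Hermitian on $\mathcal H_n$, with $\|X\|_2\le1$. There are finitely many admissible pairs $(\rho_j,A_j)$ and real integrable functions $g_j$ such that, with $\tau_j=\mathrm{Tr}_{\rm idler}[\rho_jA_j]$,*

$$\Big\|X-\sum_j\int g_j(\alpha)D(\alpha)\tau_jD(\alpha)^\dagger d^2\alpha\Big\|_1\le(E+K)^Ce^{-I_n(K)},\tag{S7}$$

$$\sum_j\|g_j\|_{L^1}\le\Gamma:=(E+K)^C\sup_{k\le K}\frac{e^{-I_n(k)}}{\sqrt{B(k)}}.\tag{S8}$$

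*Proof.* A smooth $M$-flat function supported in a disc of radius $2\delta$ can be written as $\int g(\alpha)e^{i\phi(\beta,\alpha)}d^2\alpha$ with $\|g\|_{L^1}\le CM$. To see this, rescale to $\delta=1$, which preserves $\|g\|_{L^1}$. Then apply Cauchy–Schwarz with the weight $(1+|\alpha|^2)^{-1}$, followed by Plancherel's theorem.

Let $\beta_j$ run over the lattice $\delta(\mathbb Z+i\mathbb Z)$. Choose a partition of unity $\psi_j(\beta)=\psi((\beta-\beta_j)/\delta)$, where $\psi$ is a fixed smooth function supported in the open disc of radius $2$.

For $|\beta_j|\le K$, take $\tau_j$ from Lemma 4 at $\beta_j$, so that $\chi_{\tau_j}$ is the response of that pair. For $|\beta_j|>K$, take the auxiliary operator $\tau_j=|-\beta_j/2\rangle\langle\beta_j/2|$ built from coherent states. It has trace norm one, and $\chi_{\tau_j}(\beta)=e^{-|\beta-\beta_j|^2/2}$ by Eq. (S1). In both cases define $g_j$ by

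$$\frac{\chi_X(\beta)\,\psi_j(\beta)}{\chi_{\tau_j}(\beta)}=\int g_j(\alpha)e^{i\phi(\beta,\alpha)}d^2\alpha.$$

Then $X_j=\int g_j(\alpha)D(\alpha)\tau_jD(\alpha)^\dagger d^2\alpha$ has characteristic function $\chi_X\psi_j$.

On the $j$th patch, $I_n(|\beta|)\ge I_n(|\beta_j|)-2\delta|\beta_j|$. For $|\beta_j|\le K$, Lemmas 1(a) and 4 thus give

$$\|g_j\|_{L^1}\le K^Ce^{-I_n(|\beta_j|)}/\sqrt{B(|\beta_j|)}.$$

There are $O(K^2/\delta^2)$ such indices, which proves Eq. (S8) for them.

For $|\beta_j|=K+s$ with $s>0$, Lemma 1(a) and Eq. (S3) give

$$\|X_j\|_1\le\|g_j\|_{L^1}\le(K+s)^Ce^{-I_n(K)-s^2/2+s}.$$

These norms sum to at most $\delta^{-2}K^Ce^{-I_n(K)}$. Hence $\sum_jX_j$ converges in trace norm. Its characteristic function is $\chi_X$, so it equals $X$.

Discarding the terms with $|\beta_j|>K$ proves Eq. (S7). The remaining $\tau_j$ are Hermitian. Taking Hermitian parts therefore replaces $g_j$ by $\mathrm{Re}\,g_j$ and preserves both bounds. ∎

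### A collective estimator for adaptive protocols

Fix an orthonormal Hermitian basis $X_1,\dots,X_{d^2}$ of the operators on $\mathcal H_n$.

**Lemma 6.** *Suppose that an experiment produces a sample $\omega$, depending on $\Lambda$, on registers $\mathsf R$ and $\mathsf O$. Let $G_a$ be bounded Hermitian operators on $\mathsf R$. Let $\mathcal C_a$ be Hermiticity-preserving maps from $\mathsf O$ to the output of $\Lambda$, with $\|\mathcal C_a\|_\diamond\le1$. Assume that $G_a$ and $\mathcal C_a$ do not depend on $\Lambda$, and that for some $\Gamma\ge1$ and all $a$,*

$$\mathrm{Tr}[\omega G_a^2]\le\Gamma^2,\qquad\big\|\mathcal C_a(\mathrm{Tr}_{\mathsf R}[G_a\omega])-\Lambda(X_a)\big\|_1\le\frac{\epsilon}{4d^2Q}.\tag{S9}$$

*Then one measurement on $O(d^4\Gamma^2Q^2/\epsilon^2)$ independent samples estimates the acceptance probability of a given $(n,Q)$-protocol to within $\epsilon$, with probability at least $2/3$.*

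*Proof.* We may assume that the protocol has exactly $Q$ slots. Let $p(\Lambda_1,\dots,\Lambda_Q)$ be its acceptance functional when slot $s$ contains the linear map $\Lambda_s$. This functional is multilinear and bounded by $\prod_s\|\Lambda_s\|_\diamond$. All maps here have input space $\mathcal H_n$.

*Bias.* Define

$$\tilde\Lambda(\sigma)=\sum_a\mathrm{Tr}[X_a\sigma]\ \mathcal C_a(\mathrm{Tr}_{\mathsf R}[G_a\omega]).$$

Each functional $\sigma\mapsto\mathrm{Tr}[X_a\sigma]$ has diamond norm $\|X_a\|\le1$. Hence $\|\tilde\Lambda-\Lambda\|_\diamond\le\epsilon/(4Q)$ and $\|\tilde\Lambda\|_\diamond^j\le2$ for $j\le Q$. The number $\tilde p=p(\tilde\Lambda,\dots,\tilde\Lambda)$ is within $e^{\epsilon/4}-1\le\epsilon/2$ of the true acceptance probability.

*The observable.* Take a set of slots $S\subseteq\{1,\dots,Q\}$, labels $\mathbf a=(a_s)_{s\in S}$, and a trace-class operator $Z$ on $\mathsf O^{\otimes S}$. Evaluate the circuit with $Z$ held in a side register, as follows.

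- In a slot $s\notin S$, apply $\tilde\Lambda$.
- In a slot $s\in S$, apply $\mathrm{Tr}[X_{a_s}\,\cdot\,]$ to the input. Then apply $\mathcal C_{a_s}$ to the $s$th side register and supply the result as the output.

The value is linear in $Z$, so it equals $\mathrm{Tr}[T_{S,\mathbf a}Z]$ for some operator $T_{S,\mathbf a}$. Every map in this composition preserves Hermiticity, and all except $\tilde\Lambda$ have diamond norm at most one. Thus $T_{S,\mathbf a}$ is Hermitian and $\|T_{S,\mathbf a}\|\le2$. Set

$$\Theta_S=\sum_{\mathbf a}\Big(\bigotimes_{s\in S}G_{a_s}\Big)\otimes T_{S,\mathbf a},\qquad\Theta=\Theta_{\{1,\dots,Q\}}.$$

The observable $\Theta$ does not depend on $\Lambda$. By multilinearity, taking its expectation in $\omega$ on the slots outside $S$ gives $\Theta_S$. In particular, $\mathrm{Tr}[\omega^{\otimes Q}\Theta]=\tilde p$. The triangle inequality and Eq. (S9) give

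$$\big\|\Theta_S\sqrt\omega^{\otimes S}\big\|_2\le2\sum_{\mathbf a}\prod_{s\in S}\|G_{a_s}\sqrt\omega\|_2\le2(d^2\Gamma)^{|S|}.\tag{S10}$$

Only the slots in $S$ contribute a factor $\Gamma$, because the others contain a map close to a channel.

*Variance.* Take $Q$ groups of $M$ samples. For $\mathbf i\in\{1,\dots,M\}^Q$, let $\Theta^{\mathbf i}$ be $\Theta$ acting on sample $i_s$ of each group $s$. Measure the bounded observable

$$U=M^{-Q}\sum_{\mathbf i}\Theta^{\mathbf i},$$

whose mean is $\tilde p$.

Suppose that $\mathbf i$ and $\mathbf i'$ agree exactly on $S$. Each unshared sample is acted on by only one of the two operators, so

$$\langle\Theta^{\mathbf i}\Theta^{\mathbf i'}\rangle=\mathrm{Tr}[\omega^{\otimes S}\Theta_S^2].$$

At most a fraction $M^{-|S|}$ of all pairs have agreement set $S$, and the pairs with $S=\emptyset$ contribute at most $\tilde p^2$. By Eq. (S10),

$$\mathrm{Var}(U)\le4\Big[\big(1+d^4\Gamma^2/M\big)^Q-1\Big].$$

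For $M=\lceil100\,Qd^4\Gamma^2/\epsilon^2\rceil$, this is at most $0.08\,\epsilon^2$. Chebyshev's inequality then bounds the probability of a deviation above $\epsilon/2$ by $0.32$. ∎

**Proof of Theorem 1.** Choose $K$ with $I_n(K)=\ln(L_\epsilon^{C_1}Q/\epsilon)$. By Eq. (S3), $E+K\le(C_1+5)L_\epsilon$. For a large enough absolute constant $C_1$, the right side of Eq. (S7) is therefore at most $\epsilon/(4d^2Q)$.

One sample consists of $d^2$ independent channel uses, one for each $X_a$. For use $a$, expand $X_a$ by Lemma 5, and let $\Gamma_a\le\Gamma$ be the total weight. Draw $(j,\alpha)$ with density $|g_j(\alpha)|/\Gamma_a$, and send the signal of $\rho_j$ displaced by $\alpha$.

Register $\mathsf R$ holds the records and idlers, and $\mathsf O$ holds the outputs. Let $G_a$ act on idler $a$ as $\Gamma_a\,\mathrm{sgn}(g_j(\alpha))A_j$, controlled by the record. Let $\mathcal C_a$ discard every output except the $a$th. Equation (S9) holds by admissibility, Eq. (S7) and trace-norm contractivity of $\Lambda$.

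By Lemma 6, the number of uses is

$$O(d^6\Gamma^2Q^2/\epsilon^2)\le L_\epsilon^{C}\,\Phi(n,L_\epsilon^{C_1}Q/\epsilon).$$

The first inequality of Eq. (S4) absorbs the prefactor into the argument of $\Phi$. Taking $\epsilon=1/7$ and thresholding at $1/2$ gives Eq. (7). This is also the upper bound in Theorem 3. ∎

## S4. CONSEQUENCES OF THE BOUNDS

**Proof of Eq. (9).** Let $Q'=\lceil L^{C'}Q^2\rceil$. The corresponding size parameter satisfies $L'\le(C'+3)L$. For large $C'$ we therefore have $\sqrt{Q'}/L'^{\,C}\ge L^CQ$, with $C$ the larger of the constants in Eqs. (7) and (8). These two equations give

$$N_{\mathcal S}(n,Q)\le\Phi(n,L^CQ)\le N^{\rm 3p}_{\mathcal S}(n,Q').\qquad∎$$

**Proof of Corollary 1.** For $Q$ above a suitable power of $L$, Eq. (8) bounds both costs below by $\Phi(n,1)=\sup_{k\le2\sqrt n}1/B(k)$. For the upper bound, combine Eq. (7) with Eq. (S4), taking $q=1$, $k_1=2\sqrt n$ and $\Delta=\ln(L^CQ)=O(\ln Q)$. ∎

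**Proof of Corollary 2.** Theorem 3 with $\kappa=1/2$ and Eq. (S4) give

$$\ln N_{\mathcal S}(n,Q)=\ln\Phi(n,Q)+O(\sqrt{L\ln L}).$$

Attenuation cannot lower a quadrature variance below $v$, so $B(k)=e^{-vk^2}$. Thus

$$\ln\Phi(n,Q)=2\ln Q+\sup_{k\le k_Q}[vk^2-2I_n(k)].$$

The bracket increases while $(1-v^2)k^2\le4n$, and decreases afterwards. In the first case of Eq. (12), the supremum is at $k_Q$, and $\ln\Phi=vk_Q^2$.

Otherwise write $k=2\sqrt n\cosh u$, so that $I_n(k)=n(\sinh2u-2u)$. The bracket is largest at $\tanh u=v$, where it equals $4nu=2n\ln[(1+v)/(1-v)]$.

For $v=1/(n+1)$ this global maximum is at most $4$. Hence $\Phi(n,q)\le e^4q^2$ for all $q$. Since $E=O(\sqrt n)$, the last claim follows from Theorem 1. ∎

**Mean photon number.** Consider a protocol without a cutoff that sends at most $\bar n$ photons in total, on average, for each channel of its task. Let $n=\lceil400\bar n\rceil$. Measure $P_n$ before each use, and substitute the vacuum if the test fails. This gives an $(n,Q)$-protocol.

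We use Gao's union bound [17]. It states that if the failure probabilities of several projectors on one state sum to $s$, then sequential measurement passes all of them with probability at least $1-4s$. The resulting state is within trace distance $\sqrt s$ of the original.

Apply this to a unitary dilation of the protocol and the channel, in the Heisenberg picture. Markov's inequality gives $s\le1/400$, so the acceptance probability changes by at most $4s+\sqrt s\le0.06$. Theorem 1 with $\epsilon=1/10$ then solves the task. For classical light, $\Phi(n,q)=e^{k_q^2}\le e^{8n}q^4$, which gives the stated cost $e^{O(\bar n)}Q^{O(1)}$.

## S5. CHANNELS WITH ONE OR TWO KRAUS OPERATORS

**Proof of Theorem 4(a).** We multiply outputs together using a cyclic shift, as in measurements of Bargmann invariants [18]. Let $J=6d$. For coherent amplitudes $\alpha,\alpha'$, put $\alpha_i=\alpha+(i/J)(\alpha'-\alpha)$ for $i=0,\dots,J$. An isometric channel preserves operator products, so

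$$\Lambda(|\alpha_0\rangle\langle\alpha_0|)\cdots\Lambda(|\alpha_J\rangle\langle\alpha_J|)=z(\alpha,\alpha')\,\Lambda(|\alpha\rangle\langle\alpha'|),\tag{S11}$$

where $z=\prod_{i=1}^J\langle\alpha_{i-1}|\alpha_i\rangle$. Its modulus is

$$|z|=e^{-|\alpha-\alpha'|^2/(2J)}\ge e^{-(|\alpha|^2+|\alpha'|^2)/J}.$$

By the coherent-state resolution of the identity, $\Lambda(X_a)$ is the integral of the left side of Eq. (S11) against

$$g_a(\alpha,\alpha')=\frac{\langle\alpha|X_a|\alpha'\rangle}{\pi^2z(\alpha,\alpha')}.$$

For a Fock state $|j\rangle$ with $j\le n$, Cauchy–Schwarz with the weight $e^{-|\alpha|^2/(2J)}$ gives

$$\int|\langle\alpha|j\rangle|\,e^{|\alpha|^2/J}\frac{d^2\alpha}\pi\le\sqrt J\,(1-3/J)^{-(j+1)/2}\le\sqrt{2J}.$$

The moduli of the Fock matrix entries of $X_a$ sum to at most $d$. Hence $\|g_a\|_{L^1}\le2Jd=12d^2$.

For each $a$, draw $(\alpha,\alpha')$ with density proportional to $|g_a|$, and send the $J+1$ coherent probes. Store the outputs and the classical phase $\theta=\arg g_a$ in $\mathsf O$.

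Let $\Xi$ be the cyclic shift for which $\mathrm{Tr}_{1,\dots,J}[(Z_0\otimes\dots\otimes Z_J)\Xi]=Z_0\cdots Z_J$. Let $\mathcal C_a$ discard the other blocks and act on block $a$, controlled by $\theta$, as

$$Z\mapsto\tfrac12\mathrm{Tr}_{1,\dots,J}\big[e^{i\theta}Z\,\Xi+e^{-i\theta}\,\Xi^\dagger Z\big].$$

This map preserves Hermiticity and has diamond norm at most one. With $G_a=\|g_a\|_{L^1}\mathbb 1$, Eq. (S9) holds with zero error and $\Gamma=12d^2$. Each sample takes $O(d^3)$ uses, so Lemma 6 gives $O(d^{11}Q^2/\epsilon^2)$ uses in total. ∎

**Proof of Theorem 4(b).** Let $R_\pm$ project onto $\pm\hat x>\sqrt n$, and let $R_0=\mathbb 1-R_+-R_-$. Give $\Lambda_\pm$ the Kraus operators $R_0$ and $R_+\pm R_-$.

On input $|n\rangle$, the channel $\Lambda_+$ preserves parity, while $\Lambda_-$ flips it with probability $\Pr[\hat x^2>n]$. This state has $\langle\hat x^2\rangle=2n+1$ and $\langle\hat x^4\rangle=6n^2+6n+3$. The Paley–Zygmund inequality therefore gives

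$$\Pr[\hat x^2>n]\ge\frac{(n+1)^2}{6n^2+6n+3}\ge\frac16.$$

Seven uses suffice, since $(5/6)^7<1/3$.

For a coherent input, let $r_0,r_\pm$ be the probabilities of $R_0,R_\pm$. The output fidelity is $r_0+|r_+-r_-|=1-2\min(r_+,r_-)$. The quadrature is Gaussian with unit variance, so the smaller tail is at most $\tfrac12e^{-n/2}$. Lemma 2 completes the proof. ∎

## Appendix A: Fock Matrix Elements of the Displacement Operator

We prove Lemma 1. For real $\nu\ge0$, Eq. (5) is equivalent to

$$I_\nu(k)=\sup_{u\ge0}\big[\tfrac12k^2\tanh u-2\nu u\big].\tag{A1}$$

For $0<\nu\le k^2/4$, the maximizer $u_\nu$ solves $k=2\sqrt\nu\cosh u_\nu$. It decreases with $\nu$ and satisfies $2u_\nu\le\ln(k^2/\nu)$. For larger $\nu$ it is zero. Since $\partial_\nu I_\nu=-2u_\nu$,

$$I_\nu(k)=\frac{k^2}2-\int_0^\nu2u_s\,ds,\qquad I_\nu(k)-I_{\nu+2}(k)\le4\ln\max(k,1)\quad(\nu\ge1).\tag{A2}$$

*Part (a).* Let $y=e^{-u}$ and $\zeta=y\beta/(1+y^2)$. Normal ordering both sides verifies the identity

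$$y^{\hat n}D(\beta)\,y^{\hat n}(-1)^{\hat n}=e^{-\frac12k^2\tanh u}\,D(\zeta)(-y^2)^{\hat n}D(\zeta)^\dagger.$$

Hence $\|P_nD(\beta)P_n\|\le e^{2nu-\frac12k^2\tanh u}$, an inequality that also appears as Eq. (16) of Ref. [6]. By Eq. (A1), $\|P_nD(\beta)P_n\|\le e^{-I_n(k)}$.

By Eq. (S1), a directional derivative of $D(\beta)$ equals $\frac i2(\hat x_\theta D(\beta)+D(\beta)\hat x_\theta)$ for some quadrature $\hat x_\theta$. A quadrature maps $\mathcal H_n$ into $\mathcal H_{n+1}$ with norm at most $2\sqrt{n+1}$. Matrix elements of derivatives of order at most two are therefore bounded by $4(n+2)e^{-I_{n+2}(k)}$. Equation (A2) gives the claim.

*Part (b).* Put $x=k^2$ and $h_j=(-1)^j\langle j|D(\beta)|j\rangle=(-1)^je^{-x/2}\mathrm L_j(x)$, where $\mathrm L_j$ is the Laguerre polynomial. Then

$$(j+1)h_{j+1}=(x-2j-1)h_j-jh_{j-1}.$$

For $1\le j\le x/4$, the numbers $\lambda_j=e^{2u_j}$ decrease with $j$ and satisfy $j(\lambda_j+2+1/\lambda_j)=x$. We claim that $h_j/h_{j-1}\ge\lambda_j$ in this range. For $j=1$ the ratio is $x-1\ge\lambda_1$. The inductive step is

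$$(j+1)\frac{h_{j+1}}{h_j}\ge x-2j-1-\frac j{\lambda_j}\ge x-2(j+1)-\frac{j+1}{\lambda_{j+1}}=(j+1)\lambda_{j+1}.$$

Let $m$ be the largest odd integer not exceeding $\min(n,x/4)$. It exists because $n\ge1$ and $k\ge2$. By the claim and Eq. (A2),

$$\ln h_m\ge-\frac x2+\int_1^m2u_s\,ds=-I_m(k)-\int_0^12u_s\,ds\ge-I_m(k)-\ln x-1.$$

Since $m+2>\min(n,x/4)$, we have $I_{m+2}(k)\le I_n(k)$. Equation (A2) then gives $I_m(k)\le I_n(k)+4\ln k$, and therefore $h_m\ge e^{-I_n(k)}/(e\,k^6)$. ∎
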